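\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\cH{\mathcal H}
\def\cI{\mathcal I}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\cV{\mathcal V}
\def\bH{\mathbf H}
\def\bJ{\mathbf J}
\def\be{\mathbf e}
\def\ran{\operatorname{ran}}
\def\ind{\operatorname{ind}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Complete Sampling Formulas for Tensor Product Kernels whose Factors Have None}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a band-limited positive definite kernel on the real line whose reproducing kernel Hilbert space has no Riesz basis of kernel translates, although each of its tensor powers of order $d\geq 2$ has one, and so does its tensor product with the sinc kernel. Hence, the existence of stable, non-redundant sampling formulas in high dimensions cannot be decided factor by factor. In Fourier terms, we obtain a compact set $\Omega\subset\R$, with boundary of measure zero, that has no Riesz basis of exponentials, whereas the cylinder $\Omega\times[-1,1]$ and all powers $\Omega^d$, $d\geq2$, have such bases. This answers a question of Chen and Zheng, and it shows that the cylinder theorem of Greenfeld and Lev does not extend from orthogonal bases to Riesz bases.
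\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------
Shannon's theorem~\cite{Shannon1949} recovers a band-limited function from its values on a uniform grid, and none of these values is redundant. In the language of Aronszajn~\cite{Aronszajn1950}, it provides an orthogonal basis of kernel translates in the reproducing kernel Hilbert space (RKHS) of the sinc kernel. For other kernels $K$, one looks for irregular points $X=(x_k)_{k\in\N}$ and a stable expansion
\begin{equation}
\label{eq:st}
   f=\sum_{k\in\N}f(x_k)L_k, \qquad \mbox{ where } L_k(x_j)=\delta_{jk}.
\end{equation}
Iske and Ohlsen~\cite{IO2025} obtain~\eqref{eq:st} for \emph{determining} sequences $X$, on the subspace $\cH_{K,X}$ spanned by the kernel translates at $X$. They also show that the grid formed by two determining sequences is determining for the tensor product kernel. The true analogue of Shannon's theorem is the \emph{complete} case, where~\eqref{eq:st} holds on all of $\cH_K$, and completeness passes to tensor grids, too. This raises the converse question. Can a tensor product RKHS have a complete sampling formula if its factors have none?

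\medskip
For kernels with frequency band $\Omega$, this is a question about Riesz bases of exponentials in $L^2(\Omega)$. Such bases exist for finite unions of intervals~\cite{KN2015}. The first set without one is due to Kozma, Nitzan and Olevskii~\cite{KNO2023}, and balls and triangles were recently shown to have none by Wan~\cite{Wan2026} and by Ortega-Cerd\`a~\cite{OC2026}.

Several results suggest that a basis on a cylinder should descend to its base. For \emph{orthogonal} bases this is a theorem of Greenfeld and Lev~\cite{GL2016}, extended to measures in~\cite{KLLL2026}, although by Somlai~\cite{Somlai2024} the interval cannot be replaced by an arbitrary second factor. For Riesz bases, the obstruction in~\cite{Wan2026} persists in the product with any set of finite positive measure. In finite abelian groups, the product with a full group does not improve the optimal condition number~\cite[Theorem~1.5]{FMS2019}. Closest to our work, Chen and Zheng~\cite{CZ2026} ask whether a bounded set $\Omega$ has a Riesz basis of exponentials whenever its product with an interval has one. They prove this for convex bodies of dimension at most three, and for unions of intervals whose endpoints have at most two accumulation points. They leave the general case open, already on the line.

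\medskip
In this work, we show that descent fails. We construct a compact symmetric set $\Omega\subset\R$, with boundary of measure zero, whose kernel $K$ has no complete determining sequence. Yet the product of $K$ with the sinc kernel has one, which consists of only three tensor grids. Moreover, the tensor power $K^{\otimes d}$ has one for every $d\geq2$, even though none of its univariate factors does (Theorem~\ref{thm:main}).

\medskip
The reason is divisibility. We use a finite family of sets, \emph{four} copies of which can be reassembled by translations into intervals. The band $\Omega$ contains \emph{two} copies. A Riesz basis on $\Omega$ would produce five Fredholm operators whose indices add up to $-15/2$. An extra variable supplies the missing factor two, and so this obstruction disappears in the product. The remaining task is to realize the reassembly by exponentials, which are elementary tensors.

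\medskip
We proceed as follows. Section~\ref{sec:rkhs} translates sampling formulas into bases of exponentials. In Section~\ref{sec:riesz}, we extract finite matrices from a Riesz basis, by the projection method of~\cite{OC2026,CZ2026}. Section~\ref{sec:none} contains the index obstruction and the construction of the band. The sampling formulas for tensor products are developed in Section~\ref{sec:tensor}.

%--------------------------------------------------------------------
\section{Band-Limited Reproducing Kernel Hilbert Spaces}
\label{sec:rkhs}
%--------------------------------------------------------------------
We write $[n]=\{1,\ldots,n\}$, $I=[0,1)$, $e(t)=\exp(2\pi\mathrm{i}t)$, and $e_x(\xi)=e(x\cdot\xi)$ for $x,\xi\in\R^d$. A bounded Borel set $\Omega=-\Omega\subset\R^d$ of positive measure generates the kernel
$$
   K_\Omega(x,y)=\int_\Omega\cos\big(2\pi(x-y)\cdot\xi\big)\,d\xi=(e_x,e_y)_{L^2(\Omega)}.
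$$
This kernel is real, analytic and translation invariant. It is strictly positive definite, since exponentials are linearly independent on $\Omega$. The band $[-1,1]$ gives a sinc kernel, and $K_{\Omega_1\times\Omega_2}$ is the tensor product $K_{\Omega_1}\otimes K_{\Omega_2}$.

For a kernel $K$ with RKHS $\cH_K$, let $K_x=K(x,\cdot)$, and let $\cH_{K,X}$ be the closed span of $(K_x)_{x\in X}$.

\begin{definition}
Following~\cite{IO2025}, a sequence $X=(x_k)_{k\in\N}$ is \emph{determining} in $\cH_K$ if the matrix $(K(x_j,x_k))_{j,k\in\N}$ acts as a bounded bijection of $\ell_2(\N)$. We call $X$ \emph{complete} if $\cH_{K,X}=\cH_K$.
\end{definition}

Thus $X$ is a complete determining sequence if and only if $(K_x)_{x\in X}$ is a Riesz basis of $\cH_K$. In that case, \eqref{eq:st} holds for all $f\in\cH_K$, with the dual Riesz basis $(L_k)_{k\in\N}$, see~\cite{IO2025}. For $K=K_\Omega$, no other points support an unconditionally convergent formula~\eqref{eq:st} on $\cH_K$. Indeed, such a formula makes $(L_k)$, and hence $(K_{x_k})$, an unconditional basis, and an unconditional basis of constant norm is a Riesz basis~\cite{Christensen2016}.

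\begin{lemma}
\label{lem:fourier}
A sequence $X$ is complete and determining for $K=K_\Omega$ if and only if $(e_x)_{x\in X}$ is a Riesz basis of $L^2(\Omega)$.
\end{lemma}

\begin{proof}
The map $K_x\mapsto e_x$ preserves inner products. Since the exponentials span a dense subspace, it extends to a unitary map from the complexification of $\cH_K$ onto $L^2(\Omega)$.
\end{proof}

From now on, all Hilbert spaces are complex.

%--------------------------------------------------------------------
\section{Riesz Bases, Projections, and Local Patterns}
\label{sec:riesz}
%--------------------------------------------------------------------
This section is preparatory. The reformulation by projections and their transfer to a stationary system are due to Ortega-Cerd\`a~\cite{OC2026}. The use of ergodicity, and the elimination of the common part of two projections, are found in~\cite[Section~2]{CZ2026}. We give proofs, since we need a version with prescribed eigenvalues.

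\medskip
We rely on a standard fact about orthogonal projections $P,Q$, cf.~\cite[Lemma~2.2]{OC2026}. The map $P:\ran Q\to\ran P$ is an isomorphism if and only if $\|P-Q\|<1$. If $\|P-Q\|\leq\gamma<1$, then its inverse has norm at most
$$
   \kappa(\gamma):=(1-\gamma^2)^{-1/2}.
$$

For a bounded Borel set $\Omega\subset\R$, let $P_\Omega$ be the projection in $L^2(\R)$ that multiplies the Fourier transform $\hat f(\xi)=\int f(x)e(-x\xi)\,dx$ by $1_\Omega$. Fix a continuous function $\varphi\geq0$ with support in $(0,1)$ and $\|\varphi\|_2=1$, and let $\varphi_\delta=\delta^{-1/2}\varphi(\cdot/\delta)$. For a $\delta$-separated set $X\subset\R$, the functions $\varphi_\delta(\cdot-x)$, $x\in X$, are orthonormal. We denote the projection onto their closed span by $Q_X$.

The $\delta$-separated sets form a compact metrizable space under vague convergence of counting measures, and translations act continuously on it~\cite[Lemma~3.1]{OC2026}. The map $X\mapsto Q_X$ is strongly continuous, because only finitely many points of $X$ contribute to $Q_Xf$ when $f$ has compact support.

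\begin{definition}
For $\delta,\gamma\in(0,1)$, the class $\cR(\delta,\gamma)$ consists of all bounded Borel sets $\Omega\subset\R$ such that $\|P_\Omega-Q_X\|\leq\gamma$ for some $\delta$-separated set $X$.
\end{definition}

\begin{lemma}
\label{lem:classes}
Let $\Omega\subset\R$ be a bounded Borel set.
\begin{itemize}
\item[(a)] If $L^2(\Omega)$ has a Riesz basis of exponentials, then $\Omega\in\cR(\delta,\gamma)$ for some rational $\delta,\gamma\in(0,1)$.
\item[(b)] If $\Omega_k\in\cR(\delta,\gamma)$ and $|\Omega_k\triangle\Omega|\to0$, then $\Omega\in\cR(\delta,\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $(e_x)_{x\in X}$ be the basis. The norms $\|e_x-e_y\|$, $x\neq y$, are bounded below, and so $X$ is separated. For small rational $\delta$, the function $|\hat\varphi_\delta|$ is bounded below on $\Omega$. The Fourier transform of $P_\Omega\varphi_\delta(\cdot-x)$ is $1_\Omega\hat\varphi_\delta\overline{e_x}$. Hence $P_\Omega$ maps an orthonormal basis of $\ran Q_X$ to a Riesz basis of $\ran P_\Omega$, whereby $\|P_\Omega-Q_X\|<1$.

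(b) Along a subsequence, the associated sets $X_k$ converge to some $X$. Then $P_{\Omega_k}-Q_{X_k}\to P_\Omega-Q_X$ strongly.
\end{proof}

\begin{lemma}
\label{lem:transfer}
Let $\Omega\in\cR(\delta,\gamma)$, and let $Y\subset\R$ be finite. Then, on some Hilbert space, there are a projection-valued measure $E$ on $\R$ and a norm continuous family $(Q_t)_{t\in\R}$ of orthogonal projections, such that $E(\{y\})$ has rank one for every $y\in Y$, and
\begin{equation}
\label{eq:transfer}
   \|E(\Omega-t)-Q_t\|\leq\gamma\qquad\mbox{ for almost every } t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The $\delta$-separated sets $X$ with $\|P_\Omega-Q_X\|\leq\gamma$ form a nonempty, compact, translation invariant space $\mathcal X$. For $\omega=(X,(\vartheta_y)_{y\in Y})\in\mathcal X\times(\R/\Z)^Y$ and $s\in\R$, let
$$
   \omega+s:=\big(X-s,(\vartheta_y+sy)_{y\in Y}\big).
$$
This continuous flow has an ergodic invariant probability measure $\mu$. On $L^2(\mu)$, let $U_sF(\omega)=F(\omega+s)$, and define $E$ by $U_s=\int e(s\xi)\,dE(\xi)$. The function $e(\vartheta_y)$ lies in $\ran E(\{y\})$. Any other function in this range, divided by $e(\vartheta_y)$, is invariant and hence constant. So $E(\{y\})$ has rank one.

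The integral kernel $q_\omega(s,s')=\sum_{x\in X}\varphi_\delta(s-x)\varphi_\delta(s'-x)$ of $Q_X$ is continuous and uniformly bounded. It vanishes for $|s-s'|\geq\delta$, and it satisfies $q_\omega(x,x+s)=q_{\omega+x}(0,s)$. Therefore,
$$
   Q_tF(\omega):=\int_\R q_\omega(0,s)\,e(ts)\,F(\omega+s)\,ds
$$
defines a norm continuous family of bounded operators on $L^2(\mu)$.

On $L^2(\mu\otimes dx)$, let $\tilde P$ and $\tilde Q$ act in the variable $x$ as $P_\Omega$ and $Q_X$, respectively. These are orthogonal projections with $\|\tilde P-\tilde Q\|\leq\gamma$. The operator
$$
   (WG)(\omega,x)=\int_\R e(tx)\,G(\omega+x,t)\,dt
$$
is unitary, being a Fourier transform followed by a measure preserving substitution. The covariance of $q_\omega$ gives $W^{-1}\tilde QW=\int^\oplus Q_t\,dt$. Likewise, $W$ turns the shift of $x$ by $s$ into $\int^\oplus e(ts)U_s\,dt$. Now $\tilde P$ is the spectral projection of this shift group for the set $\Omega$, and $e(ts)U_s=\int e(s(\xi+t))\,dE(\xi)$. Thus $W^{-1}\tilde PW=\int^\oplus E(\Omega-t)\,dt$, which proves~\eqref{eq:transfer}. Finally, $Q_t$ is an orthogonal projection for almost every $t$, and so for every $t$ by continuity.
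\end{proof}

We apply this lemma to sets that oscillate just to the right of the points in $Y$.

\begin{definition}
A subset $A\subset Y$ is a \emph{pattern} of $\Omega$ if, for every $\varepsilon>0$, the set of all $t\in(0,\varepsilon)$ with $(\Omega-t)\cap Y=A$ has positive measure.
\end{definition}

\begin{corollary}
\label{cor:matrix}
Let $\Omega\in\cR(\delta,\gamma)$, let $Y\subset\R$ be finite, and assume that $\lim_{t\downarrow0}1_\Omega(\xi+t)$ exists for every $\xi\notin Y$. Fix a pattern $A_0$. Then there is a matrix $M\in\C^{Y\times Y}$ with $\|M\|\leq\kappa(\gamma)$ such that, for every pattern $A$, the submatrix with rows $A_0\setminus A$ and columns $A\setminus A_0$ has an inverse of norm at most $\kappa(\gamma)$.
\end{corollary}

\begin{proof}
Let $\Omega'$ be the set of all $\xi\notin Y$ where the limit is one. For a pattern $A$, choose $t_k\downarrow0$ satisfying~\eqref{eq:transfer} and $(\Omega-t_k)\cap Y=A$. The indicator functions of $\Omega-t_k$ converge everywhere to that of $\Omega'\cup A$. By strong convergence, $\|E(\Omega'\cup A)-Q_0\|\leq\gamma$. So the restriction $Q_0^A$ of $Q_0$ to $H_A:=\ran E(\Omega'\cup A)$ is a bijection onto $\ran Q_0$, whose inverse has norm at most $\kappa(\gamma)$.

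Let $\Pi=(Q_0^{A_0})^{-1}Q_0$. Let $M$ be the matrix of the compression of $\Pi$ to $\ran E(Y)$, in a basis of unit vectors from the lines $\ran E(\{y\})$. Then $\|M\|\leq\kappa(\gamma)$. The map $\Pi:H_A\to H_{A_0}$ has the inverse $(Q_0^A)^{-1}Q_0^{A_0}$, of norm at most $\kappa(\gamma)$, and it is the identity on $H_A\cap H_{A_0}$. If we split off this common subspace orthogonally, the map takes the form
$$
   \begin{pmatrix}\mathrm{Id}&*\\0&M_A\end{pmatrix},
$$
where $M_A$ is the submatrix in question. Hence $M_A$ is invertible, and $M_A^{-1}$ is a corner of the inverse map.
\end{proof}

%--------------------------------------------------------------------
\section{An RKHS without Complete Sampling Formulas}
\label{sec:none}
%--------------------------------------------------------------------
We now design patterns for which no matrix as in Corollary~\ref{cor:matrix} exists. They live on copies of the grid $\N_0^4$ inside a compact null set of the line. To embed these grids, we use a substitution in the manner of Rauzy~\cite{Rauzy1982}.

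\begin{lemma}
\label{lem:thin}
There is a bounded sequence $(h_n)_{n\geq0}$ of pairwise distinct real numbers, whose increments $h_{n+1}-h_n$ take only finitely many values, and which, for infinitely many $k$, is covered by $O(2^k)$ intervals of length $O(31^{-k})$.
\end{lemma}

\begin{proof}
The polynomial $x^6-31x-1$ has a root $\lambda\in(-1/31,0)$. By Rouch\'e's theorem, it has no other root in the closed unit disc. Any nonconstant monic integer factor has constant term $\pm1$, and hence a root in this disc. So the polynomial is irreducible over $\mathbb Q$.

On words in the letters $0,\ldots,5$, consider the substitution $\zeta$ with $\zeta(i)=i+1$ for $i<5$, where $\zeta(5)$ is the letter $0$ followed by $31$ letters $1$. Let $h(w)$ be the sum of $\lambda^i$ over the letters $i$ of $w$, so that $h(\zeta(w))=\lambda h(w)$. The corresponding sum of $2^i$ grows at most by the factor $2$ under $\zeta$, since $1+31\cdot2\leq2^6$. Thus $\zeta^k(i)$ has at most $2^{k+5}$ letters.

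As $\zeta^6(0)$ begins with $0$, the words $\zeta^{6k}(0)$ converge to an infinite word $u=\zeta^6(u)$. Let $h_n$ be the value of $h$ on its prefix of length $n$. The increments lie in $\{1,\lambda,\ldots,\lambda^5\}$. These numbers are rationally independent, so the $h_n$ are pairwise distinct. Any prefix of $\zeta^k(0)$ has the form $\zeta(w)w'$, with a prefix $w$ of $\zeta^{k-1}(0)$ and a word $w'$ of at most $31$ letters. By induction, $|h_n|\leq33$. Finally, if $6$ divides $k$, any prefix of $u$ has the form $\zeta^k(w)w'$, with a prefix $w$ of $u$ and a proper prefix $w'$ of some $\zeta^k(i)$. So each $h_n$ lies within $33\cdot31^{-k}$ of one of at most $6\cdot2^{k+5}$ numbers $h(w')$.
\end{proof}

Choose real numbers $\theta_0,\ldots,\theta_4$ that are linearly independent over the countable field generated by the $h_n$. Then the \emph{vertices}
$$
   v(r,x)=\frac12+r\theta_0+\sum_{s=1}^4\theta_sh_{x_s}
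   \qquad\mbox{ for } r\in\{0,\ldots,5\},\ x\in\N_0^4
$$
are pairwise distinct. We take the $\theta_s$ so small that the vertex set $\cV$ lies in $[1/4,3/4]$. Its closure $Z$ has measure zero, being covered by $O(16^k)$ intervals of length $O(31^{-k})$ for infinitely many $k$.

\medskip
Let $\Sigma$ be the finite collection of the following four-element subsets of $\R\times[4]$:
\begin{itemize}
\item the \emph{column} $\sigma_0=\{0\}\times[4]$;
\item the \emph{links} $\{(0,a),(g,2),(g,3),(g,4)\}$, where $a\in[4]$, and where $g$ is one of the numbers $r\theta_0$, $r\in[5]$, or $\theta_s(h_{n+1}-h_n)$, $s\in[4]$, $n\geq0$;
\item the \emph{caps} $\{(r\theta_0,1):r\in R\}$, where $R\subset[5]$ and $|R|=4$.
\end{itemize}
A \emph{tile} is an element $(v,\sigma)$ of $\cT:=\cV\times(\Sigma\setminus\{\sigma_0\})$. We say that it is placed at $v$ and occupies the set $\{(v+g,a):(g,a)\in\sigma\}$. For $B\subset\cV$, let $\cT_B$ be the set of tiles placed at vertices in $B$.

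\begin{definition}
An \emph{exchange} is a pair $(V,T)$ of finite sets $V\subset\cV$ and $T\subset\cT$, possibly empty, such that the sets occupied by the tiles in $T$ partition $V\times[4]$. It is an exchange \emph{in} $B$ if $V\subset B$ and $T\subset\cT_B$.
\end{definition}

We consider matrices $M=(M_{v\tau})$ of $2\times2$ blocks, with rows indexed by vertices and columns indexed by tiles. We write $M[V,T]$ for the submatrix with $v\in V$ and $\tau\in T$. With $4\times4$ blocks, the occupation rule itself would give a bounded matrix for which $M[V,T]$ is a permutation matrix for every exchange. The next result shows that $2\times2$ blocks allow nothing comparable.

\begin{theorem}
\label{thm:index}
For every $\kappa>0$, there is a finite set $B\subset\cV$ with the following property. No matrix $M=(M_{v\tau})_{v\in B,\tau\in\cT_B}$ of $2\times2$ blocks satisfies
\begin{equation}
\label{eq:good}
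   \|M\|\leq\kappa\quad\mbox{ and }\quad\|M[V,T]^{-1}\|\leq\kappa
   \quad\mbox{ for all exchanges } (V,T) \mbox{ in } B.
\end{equation}
\end{theorem}

\begin{proof}
Assume that such a matrix exists for every finite $B$. We exhaust $\cV$ by finite sets and pass to an entrywise limit along a subsequence. This yields an operator $M:\ell_2(\cT;\C^2)\to\ell_2(\cV;\C^2)$ that satisfies~\eqref{eq:good} for all exchanges.

\smallskip
\emph{Step 1: Infinite exchanges.}
For each $r\in[5]$, take a path $x^r_0=0,x^r_1,x^r_2,\ldots$ in $\N_0^4$ that increases one coordinate by one in each step. Let $V_r=\{v(r,x^r_\ell):\ell\geq0\}$. Let $T_r$ consist of the links with $a=1$ that are placed at $v(r,x^r_\ell)$ and have $g=v(r,x^r_{\ell+1})-v(r,x^r_\ell)$, for $\ell\geq0$. For $R\subset[5]$ with $|R|=4$, fix a bijection $a:R\to[4]$. Let $T_R^0$ consist of the four links placed at $o=v(0,0)$ with $g=r\theta_0$ and $a=a(r)$, for $r\in R$. We claim that $M[V_R,T_R]$ is invertible, where
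$$
   V_R=\{o\}\cup\bigcup_{r\in R}V_r
   \qquad\mbox{ and }\qquad
   T_R=T_R^0\cup\bigcup_{r\in R}T_r.
$$

To see this, stop the four paths after $\ell$ steps, and continue them monotonically to $x^*=(\ell,\ell,\ell,\ell)$. Form vertices and links along these finite paths as before, and add the cap for $R$ placed at $v(0,x^*)$. The result $(V^\ell,T^\ell)$ is an exchange. Indeed, $\{o\}\times[4]$ is occupied by $T_R^0$. At any other vertex, the incoming link occupies the levels $2,3,4$, and the outgoing link or the cap occupies the level $1$.

As $\ell\to\infty$, the indicator functions of $V^\ell$ and $T^\ell$ converge pointwise to those of $V_R$ and $T_R$. So the coordinate projections converge strongly. The matrices $M[V^\ell,T^\ell]$ and their adjoints are bounded below by $1/\kappa$, and both bounds pass to the limit. This proves the claim.

\smallskip
\emph{Step 2: Decoupling.}
We choose the five paths at random, with all steps independent and uniformly distributed, as in the second moment method for oriented percolation~\cite{CD1983}. Fix $r\neq r'$. Let $\pi_v$ be the probability of $v\in V_r$, and $\pi_\tau$ that of $\tau\in T_{r'}$. By Stirling's formula, $x^r_\ell$ takes any given value with probability $O(\ell^{-3/2})$, whereby $c:=\sum_v\pi_v^2<\infty$. The probabilities of the links placed at one vertex add up to the probability of that vertex, so $\sum_\tau\pi_\tau^2\leq c$ as well. Each block row and each block column of $M$ has squared Hilbert--Schmidt norm at most $2\kappa^2$. By independence,
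$$
   \mathbb E\,\big\|M[V_r,T_{r'}]\big\|_{\rm HS}^2
   =\sum_{v,\tau}\pi_v\pi_\tau\|M_{v\tau}\|_{\rm HS}^2
   \leq\sum_{v,\tau}\frac{\pi_v^2+\pi_\tau^2}{2}\,\|M_{v\tau}\|_{\rm HS}^2
   \leq2c\kappa^2.
$$
So we can fix five paths such that $M[V_r,T_{r'}]$ is compact whenever $r\neq r'$.

\smallskip
\emph{Step 3: Indices.}
Now the invertible operator $M[V_R,T_R]$ is a compact perturbation of the direct sum of the operators $M[V_r,T_r]$, $r\in R$, and the zero map from $\ell_2(T_R^0;\C^2)=\C^8$ to $\ell_2(\{o\};\C^2)=\C^2$. Therefore, each $M[V_r,T_r]$ is a Fredholm operator, and
$$
   6+\sum_{r\in R}\ind M[V_r,T_r]=0.
$$
Summation over the five sets $R$ gives $4\sum_{r=1}^5\ind M[V_r,T_r]=-30$. This is impossible, since indices are integers.
\end{proof}

Next, we turn exchanges into subsets of the line.

\begin{definition}
\label{def:admissible}
A family $S=(S_\sigma)_{\sigma\in\Sigma}$ of Borel subsets of $I$ is \emph{admissible} if the sets
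$$
   (S_\sigma+g)\times\{a\}\qquad\mbox{ for }\sigma\in\Sigma\mbox{ and }(g,a)\in\sigma
$$
partition $I\times[4]$, where empty parts are allowed.
\end{definition}

The \emph{trivial} family, with $S_{\sigma_0}=I$ and all other sets empty, is admissible. Let $(V,T)$ be an exchange, and let $D\subset(0,1/4)$ be an interval such that the sets $v+D$, $v\in V$, are pairwise disjoint subsets of $S_{\sigma_0}$. To \emph{perform} the exchange on $D$ means to remove these sets from $S_{\sigma_0}$, and to add $v+D$ to $S_\sigma$ for every $(v,\sigma)\in T$. This replaces one partition of $(V+D)\times[4]$ by another, and so it preserves admissibility. The same holds for countably many exchanges whose sets $V+D$ are pairwise disjoint.

\medskip
The band consists of two copies of each $S_\sigma$ and some unit intervals, all placed far apart, together with their mirror images. More precisely, let
$$
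   J=\Sigma\times[2],\qquad b=8|J|^3+1,\qquad \cI=\{0,1,\ldots,b\}\times J.
$$
For $i=(0,\sigma,\iota)\in\cI$ let $S_i=S_\sigma$, and for all other $i\in\cI$ let $S_i=I$. Given an integer $p\geq2$, let $(p_i)_{i\in\cI}$ be an enumeration of $p,p^2,\ldots,p^{|\cI|}$, and define
\begin{equation}
\label{eq:band}
   \Omega(S)=\bigcup_{i\in\cI}\big((p_i+S_i)\cup(-p_i-S_i)\big).
\end{equation}

\begin{theorem}
\label{thm:none}
For every integer $p\geq2$, there is an admissible family $S$ such that $\Omega(S)$ has boundary of measure zero and $L^2(\Omega(S))$ has no Riesz basis of exponentials.
\end{theorem}

\begin{proof}
Enumerate the classes $\cR_n=\cR(\delta_n,\gamma_n)$, $n\geq1$, with rational parameters. In the spirit of~\cite{KNO2023}, we exclude them by modifications at smaller and smaller scales. We construct admissible families $S^n$ of finite unions of intervals, with $\Omega(S^n)\notin\cR_n$, where $S^n$ agrees with the trivial family outside a compact set $C_n$ disjoint from $Z$. We start from the trivial family $S^0$ and $C_0=\emptyset$.

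Given $S^{n-1}$, let $B$ be the set from Theorem~\ref{thm:index} for $\kappa=\kappa(\gamma_n)$. Since $Z$ is a null set, $B+t_0$ misses $Z$ for almost every $t_0$. So we can choose $t_0>0$, and then an arbitrarily small $\eta>0$, such that $t_0+\eta<2^{-n-1}$ and the intervals
$$
   v+[t_0,t_0+\eta]\qquad\mbox{ for } v\in B
$$
are disjoint from each other and from $Z\cup C_{n-1}$. Let $C_n$ be their union with $C_{n-1}$. List the exchanges in $B$ as $(V^k,T^k)$, $k\geq1$, so that each one, including the empty one, occurs infinitely often. Starting from $S^{n-1}$, perform $(V^k,T^k)$ on $D_k=t_0+[2^{-k}\eta,2^{1-k}\eta)$ for every $k$, and call the result $\tilde S$.

We show that $\Omega(\tilde S)\notin\cR_n$. Let
$$
   Y=\{p_{(0,\sigma,\iota)}+v+t_0:\ \sigma\in\Sigma,\ \iota\in[2],\ v\in B\}.
$$
We identify $Y$ with $(B\sqcup\cT_B)\times[2]$, where $\sigma=\sigma_0$ corresponds to the vertices. The jumps of the indicator function of $\Omega(\tilde S)$ accumulate only at points of $Y$ from the right, and at points of $-Y$ from the left. So its right limits exist outside $Y$. For $t_0+t\in D_k$, we have
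$$
   (\Omega(\tilde S)-t)\cap Y=\big((B\setminus V^k)\sqcup T^k\big)\times[2].
$$
Thus every exchange in $B$ gives a pattern, and the empty exchange gives $A_0=B\times[2]$. If $\Omega(\tilde S)$ were in $\cR_n$, the rows $B\times[2]$ and the columns $\cT_B\times[2]$ of the matrix in Corollary~\ref{cor:matrix} would satisfy~\eqref{eq:good}. This contradicts the choice of $B$.

By Lemma~\ref{lem:classes}(b), we can stop after finitely many $k$ and still obtain a family $S^n$ with $\Omega(S^n)\notin\cR_n$. By the same lemma, there is $\varepsilon_n>0$ such that no set $\Omega$ with $|\Omega\triangle\Omega(S^n)|\leq\varepsilon_n$ lies in $\cR_n$. At each stage $n\geq2$, we take $\eta$ so small that
$$
   |\Omega(S^n)\triangle\Omega(S^{n-1})|\leq2|J|\,|B|\,\eta\leq2^{-n}\min_{k<n}\varepsilon_k.
$$

Let $S$ be the admissible family obtained by performing the exchanges of all stages. Then $|\Omega(S)\triangle\Omega(S^n)|\leq\varepsilon_n$, so $\Omega(S)$ lies in no $\cR_n$. By Lemma~\ref{lem:classes}(a), it has no Riesz basis of exponentials. Stage $n$ changes finitely many intervals, all within distance $2^{-n}$ of $Z$. Hence the boundary of each $S_\sigma$ is contained in the union of $Z$ and a countable set.
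\end{proof}

%--------------------------------------------------------------------
\section{Sampling Formulas for its Tensor Products}
\label{sec:tensor}
%--------------------------------------------------------------------
In this section, $S$ is an arbitrary admissible family. We call a Riesz basis \emph{uniform} if its Riesz constants can be chosen independently of $S$. Let
$$
   H=\bigoplus_{i\in\cI}L^2(S_i),\qquad
   \bH=H^{\otimes d}\otimes\C^m,\qquad
   (d,m)\in\{(1,2),(2,1),(3,1)\}.
$$
What these three cases have in common is that $4$ divides $2^dm$.

For $u\in\C^\cI$ and $n\in\Z$, we write $ue_n=(u_ie_n)_{i\in\cI}\in H$. In the same way, a tensor $c\in(\C^\cI)^{\otimes d}\otimes\C^m$ and a frequency $n\in\Z^d$ give an element $ce_n\in\bH$. Standard unit vectors are denoted by $\be_i$. Since the $e_n$ are orthonormal on $I^d$, we have
\begin{equation}
\label{eq:bessel}
   \Big\|\sum_{n\in\Z^d}\sum_{k=1}^Na_{n,k}\,c_{n,k}e_n\Big\|_{\bH}
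   \leq\sqrt N\,\sup_{n,k}\|c_{n,k}\|_2\;\|a\|_{\ell_2}
\end{equation}
for any tensors $c_{n,k}$ and scalars $a_{n,k}$. We also use that a Riesz basis remains one if its synthesis operator is changed by less than its lower bound, in operator norm.

\medskip
We approach exponentials in three steps. The first step yields a basis of elementary tensors. Fix an index $i_0\in\{1\}\times J$, so that $S_{i_0}=I$. We call $u\in\C^\cI$ \emph{simple} if all its entries are $0$ or $1$, or if $u=c\,\be_i+\be_{i'}$, where $|c|=1$ and $i,i',i_0$ are pairwise distinct.

\begin{lemma}
\label{lem:elementary}
The space $\bH$ has a uniform Riesz basis of the form
\begin{equation}
\label{eq:elementary}
   \Big(\bigotimes_{l=1}^du_{k,l}(n_l)\,e_{n_l}\Big)\otimes y_k
   \qquad\mbox{ for } n\in\Z^d,\ k\in[N],
\end{equation}
where $y_k\in\{0,1\}^m\setminus\{0\}$, and where the vectors $u_{k,l}(n_l)$ are simple and satisfy $u_{k,l}(-n_l)=\overline{u_{k,l}(n_l)}$. The number $N$ and these vectors do not depend on $S$.
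\end{lemma}

\begin{proof}
Let $\bJ=J^d\times[m]$. For a word $w\in\{0,\ldots,b\}^d$ and $j=(j_1,\ldots,j_{d+1})\in\bJ$, let $S_{w,j}=\prod_{l=1}^dS_{(w_l,j_l)}$. Then
$$
   \bH=\bigoplus_w\bH_w,\qquad\mbox{ where }\bH_w=\bigoplus_{j\in\bJ}L^2(S_{w,j}).
$$
Let $\chi_{w,j,n}\in\bH$ be equal to $e_n$ in the component $(w,j)$, and zero elsewhere. Let $\ell(w)$ be the number of zeros in $w$. If $\ell(w)=0$, then the $\chi_{w,j,n}$ form an orthonormal basis of $\bH_w$.

\smallskip
\emph{Step 1: Reassembly.}
Fix $w$ with $\ell(w)\geq1$. We identify $\bJ=\Sigma^d\times[2]^d\times[m]$ with $\Sigma^d\times[4]\times[2^dm/4]$, and we number the four elements of each $\sigma\in\Sigma$. For $j=(\sigma_1,\ldots,\sigma_d,a_0,\nu)$, define successively, for $l=1,\ldots,d$,
$$
   (g_{j,l},a_l)=
   \begin{cases}
     \mbox{the element number $a_{l-1}$ of $\sigma_l$}&\mbox{ if } w_l=0,\\
     (0,a_{l-1})&\mbox{ if } w_l\neq0.
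   \end{cases}
$$
We put two indices $j$ into the same class if they have the same $\nu$, the same $a_d$, and the same $\sigma_l$ for all $l$ with $w_l\neq0$.

For every class $C$, the translates $S_{w,j}+g_j$, $j\in C$, partition $I^d$. Indeed, they lie in $I^d$, and a point $\xi\in I^d$ determines its index $j\in C$ backwards from $l=d$ to $l=1$. If $w_l=0$, then $(\xi_l,a_l)$ lies in exactly one of the sets in Definition~\ref{def:admissible}, which determines $\sigma_l$ and $a_{l-1}$. If $w_l\neq0$, then $\sigma_l$ is prescribed by $C$, and $a_{l-1}=a_l$. Consequently, the functions
$$
   f_{w,C,n}=\sum_{j\in C}e(n\cdot g_j)\,\chi_{w,j,n},
$$
for all classes $C$ and all $n\in\Z^d$, form an orthonormal basis of $\bH_w$.

\smallskip
\emph{Step 2: Auxiliary blocks.}
Join each pair $(w,C)$ with $\ell(w)\geq1$ to all words that arise from $w$ when every zero is replaced by a letter from $\{2,\ldots,b\}$. Each pair has at least $b-1$ neighbours, and each word has at most $2^d|\bJ|\leq b-1$ neighbours. By Hall's marriage theorem, we can assign pairwise distinct neighbours $w'$ to the pairs $(w,C)$.

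For each pair $(w,C)$ and each $n\in\Z^d$, we define $|\bJ|+1$ functions. For $j\in C$, let
$$
   \phi_j=\Big(\bigotimes_{l=1}^du_le_{n_l}\Big)\otimes\be_{j_{d+1}},\qquad
   u_l=
   \begin{cases}
     e(n_lg_{j,l})\,\be_{(0,j_l)}+\be_{(w'_l,j_l)}&\mbox{ if } w_l=0,\\
     \be_{(w_l,j_l)}&\mbox{ if } w_l\neq0.
   \end{cases}
$$
For $j\in\bJ\setminus C$, let $\phi_j=\chi_{w',j,n}$. Finally, let $\phi_*=\sum_{j\in\bJ}\chi_{w',j,n}$, which is an elementary tensor because $\bJ$ is a Cartesian product. To all these functions we add the orthonormal bases of the blocks whose words have no zero and have not been assigned. The resulting system has the form~\eqref{eq:elementary}.

\smallskip
\emph{Step 3: Triangularity.}
Multiplying out, we find for $j\in C$ that
$$
   \phi_j=\chi_{w',j,n}+e(n\cdot g_j)\,\chi_{w,j,n}+\rho_j,
$$
where $\rho_j$ lies in the sum of the blocks $\bH_{w''}$ with $1\leq\ell(w'')<\ell(w)$. We replace $\phi_*$ by
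$$
   \sum_{j\in\bJ}\phi_j-\phi_*=f_{w,C,n}+\sum_{j\in C}\rho_j.
$$
This is one fixed invertible substitution within each group of $|\bJ|+1$ functions, so it does not affect the property of being a uniform Riesz basis.

Give the block $\bH_w$ the height $\ell(w)$ if $\ell(w)\geq1$, and the height $d+1$ if $\ell(w)=0$. The functions $\chi$ in the blocks of height $d+1$ and the functions $f$ in the other blocks form an orthonormal basis of $\bH$. The modified system is the image of this basis under $\mathrm{Id}+L$, where $L$ strictly lowers the height. By~\eqref{eq:bessel}, $\|L\|$ is bounded independently of $S$. Since $L^{d+1}=0$, so is the norm of $(\mathrm{Id}+L)^{-1}=\sum_{k=0}^d(-L)^k$.
\end{proof}

An exponential has modulus one on every piece of the band. The second step provides weights with this property. We write $\psi^+=\psi$ and $\psi^-=\overline\psi$.

\begin{lemma}
\label{lem:unimodular}
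There are vectors $z_{k,l}(n_l)\in\C^\cI$ with entries of modulus one, independent of $S$, such that for every choice of signs $\varepsilon\in\{+,-\}^d$ the functions
$$
   \Big(\bigotimes_{l=1}^d\big(z_{k,l}(n_l)\,e_{n_l}\big)^{\varepsilon_l}\Big)\otimes y_k
   \qquad\mbox{ for } n\in\Z^d,\ k\in[N]
$$
form a uniform Riesz basis of $\bH$.
\end{lemma}

\begin{proof}
Let $0<\eta<1$, and choose $\alpha\in\C$ with $|\alpha|=\eta^2$ and $|1+\alpha|=1$. Define $F$ on $\C^\cI$ by
$$
   (Fz)_{i_0}=\alpha z_{i_0}\qquad\mbox{ and }\qquad(Fz)_i=z_i-z_{i_0}\quad\mbox{ for } i\neq i_0.
$$
Since $S_i\subset S_{i_0}$ for all $i$, the same formulas define an isomorphism $F$ of $H$, with $F(ze_n)=(Fz)e_n$. The norms of $F$ and $F^{-1}$ are bounded independently of $S$.

For every simple $u$, there are a vector $z$ with entries of modulus one and a scalar $\rho$ such that
\begin{equation}
\label{eq:approx}
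   \|\rho Fz-u\|_2\leq3\eta\qquad\mbox{ and }\qquad1/2\leq|\rho|\leq\eta^{-2}.
\end{equation}
We always take $z_{i_0}=1$, and we distinguish three cases.
\begin{itemize}
\item If $u\in\{0,1\}^\cI$ and $u_{i_0}=1$, let $z_i=1+\alpha u_i$ for $i\neq i_0$. Then $Fz=\alpha u$, and we take $\rho=1/\alpha$.
\item If $u\in\{0,1\}^\cI$ and $u_{i_0}=0$, let $z_i=1-2u_i$. Then $Fz=-2u+\alpha\be_{i_0}$, and we take $\rho=-1/2$.
\item If $u=c\,\be_i+\be_{i'}$, choose $c'$ with $|c'|=1$, $|c'-c|\leq2\eta$ and $|1+c'|\geq\eta$. Let $z_i=-c'$ and $z_{i'}=-\overline{c'}$, and let all other entries be one. Then
$$
   Fz=-(1+\overline{c'})(c'\be_i+\be_{i'})+\alpha\be_{i_0},
$$
and we take $\rho=-1/(1+\overline{c'})$.
\end{itemize}

Conjugation of the $l$-th factor only reindexes the basis~\eqref{eq:elementary}, by $n_l\mapsto-n_l$. So this system is a uniform Riesz basis for each choice of signs. Now replace every $u$ by its approximation $\rho Fz$. By~\eqref{eq:approx} and~\eqref{eq:bessel}, each of the $2^d$ synthesis operators changes by $O(\eta)$, uniformly in $S$. We fix $\eta$ so small that all $2^d$ systems remain uniform Riesz bases. It remains to drop the scalars $\rho$, and to apply $F^{-1}$ or its complex conjugate in each factor, according to the sign.
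\end{proof}

In the third step, we produce these weights by small shifts of the sampling points.

\begin{lemma}
\label{lem:points}
Let $p$ be sufficiently large. Then, for every admissible $S$, the space $L^2(\Omega(S)^d)\otimes\C^m$ has a Riesz basis whose elements have the form $e_x\otimes y$, with $x\in\R^d$ and $y\in\{0,1\}^m\setminus\{0\}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:band}, the map $f\mapsto\big((f(p_i+\cdot))_i,(f(-p_i-\cdot))_i\big)$ identifies $L^2(\Omega(S))$ with $H\oplus H$. As in band-pass sampling~\cite{Kohlenberg1953}, we separate the two halves by a phase shift. For $\psi\in H$, the two vectors $(\psi,\overline\psi)$ and $(\mathrm i\psi,\overline{\mathrm i\psi})$ arise from $(\psi,0)$ and $(0,\overline\psi)$ by a fixed invertible substitution. We apply this, in each factor, to the direct sum of the $2^d$ bases in Lemma~\ref{lem:unimodular}. It follows that
\begin{equation}
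\label{eq:model}
   \Big(\bigotimes_{l=1}^d\big(z_le_{n_l},\overline{z_le_{n_l}}\big)\Big)\otimes y_k,
   \qquad\mbox{ where } z_l=\beta_l\,z_{k,l}(n_l),
\end{equation}
for $n\in\Z^d$, $k\in[N]$ and $\beta\in\{1,\mathrm i\}^d$, is a Riesz basis of $(H\oplus H)^{\otimes d}\otimes\C^m$. Its Riesz constants depend neither on $S$ nor on $p$.

Given $z\in\C^\cI$ with entries of modulus one, choose digits $q_i\in\{0,\ldots,p-1\}$ with $|e(q_i/p)-z_i|\leq2\pi/p$, and let
$$
   s=\sum_{i\in\cI}\frac{q_i}{p\,p_i}\in[0,1/p).
$$
The $p_i$ are distinct powers of $p$, and so $sp_i\in q_i/p+[0,1/p)+\Z$. Hence the entries of $\tilde z=(e(sp_i))_{i\in\cI}$ differ from those of $z$ by at most $4\pi/p$. For $n\in\Z$, the exponential $e_{n+s}\in L^2(\Omega(S))$ corresponds to the pair $(e_s\,\tilde ze_n,\overline{e_s\,\tilde ze_n})$.

Now replace the $l$-th factor in~\eqref{eq:model} by $e_{n_l+s_l}$, where $s_l$ is the shift for $z_l$. We estimate the change of the synthesis operator in each of the $2^d$ copies of $\bH$. Passing from $z_l$ to $\tilde z_l$ costs $O(1/p)$, by~\eqref{eq:bessel}. The remaining factor is $e(\pm s_1\xi_1\pm\cdots\pm s_d\xi_d)$, for $\xi\in I^d$. As in the classical stability argument~\cite{Young2001}, we expand it into monomials in $\xi$, which are bounded by one, and we apply~\eqref{eq:bessel} to each monomial. The nonconstant terms contribute $O(\exp(2\pi d/p)-1)$. Both bounds are uniform in $S$ and tend to zero as $p\to\infty$, which proves the lemma.
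\end{proof}

We can now combine the results of Sections~\ref{sec:none} and~\ref{sec:tensor}.

\begin{theorem}
\label{thm:main}
There is a compact set $\Omega=-\Omega\subset\R$ of positive measure, with boundary of measure zero, whose kernel $K=K_\Omega$ has the following properties.
\begin{itemize}
\item[(a)] There is no complete determining sequence for $K$. Equivalently, $L^2(\Omega)$ has no Riesz basis of exponentials.
\item[(b)] There are sets $X_0,X_1,X_2\subset\R$ such that
$$
   \bigcup_{k=0}^2X_k\times\Big(\Z+\frac k3\Big)
$$
is a complete determining sequence for $K\otimes K_{[-1,1]}$. In particular, $L^2(\Omega\times[-1,1])$ has a Riesz basis of exponentials.
\item[(c)] For every $d\geq2$, there is a complete determining sequence for $K^{\otimes d}$. Equivalently, $L^2(\Omega^d)$ has a Riesz basis of exponentials.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $p$ so that Lemma~\ref{lem:points} holds for all three pairs $(d,m)$. Then take $S$ from Theorem~\ref{thm:none}, and let $\Omega$ be the closure of $\Omega(S)$. The two sets differ by a null set, and $\partial\Omega\subset\partial\Omega(S)$. Together with Lemma~\ref{lem:fourier}, this gives (a).

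For $d=2$ and $d=3$, statement (c) is Lemma~\ref{lem:points} with $m=1$. Every $d\geq2$ is a sum of twos and threes, and tensor products of Riesz bases are Riesz bases~\cite{Bourouihiya2008,IO2025}. This proves (c).

For (b), we use $(d,m)=(1,2)$. The three vectors $\tilde y_k=(1,e(k/3))$, $k=0,1,2$, are pairwise linearly independent. So an automorphism of $\C^2$ maps $(1,0)$, $(0,1)$, $(1,1)$ to nonzero multiples of $\tilde y_0,\tilde y_1,\tilde y_2$. By Lemma~\ref{lem:points}, there are sets $X_k\subset\R$ such that the functions $e_x\otimes\tilde y_k$, for $x\in X_k$ and $k=0,1,2$, form a Riesz basis of $L^2(\Omega)\otimes\C^2$. We tensor each $e_x\otimes\tilde y_k$ with the orthonormal basis $(e_{n+k/3})_{n\in\Z}$ of $L^2(I)$. The result is a Riesz basis of $L^2(\Omega)\otimes\C^2\otimes L^2(I)$, since it is the image of an orthonormal basis under the previous synthesis operator tensored with the identity. Finally, the map $f\mapsto(f,f(\cdot+1))$ identifies $L^2([0,2])$ with $\C^2\otimes L^2(I)$, and it sends $e_{n+k/3}$ to $\tilde y_k\otimes e_{n+k/3}$. So the stated points give a Riesz basis of exponentials on $\Omega\times[0,2]$, and hence on its translate $\Omega\times[-1,1]$.
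\end{proof}

%--------------------------------------------------------------------
\section{Conclusion and Future Work}
%--------------------------------------------------------------------
We have shown that irregular sampling in a tensor product RKHS can succeed where it fails in every factor. For the kernel in Theorem~\ref{thm:main}, no sequence of points on the line yields a stable formula~\eqref{eq:st} on the whole space, and therefore no Cartesian product of univariate sequences does so in higher dimensions. Nevertheless, such formulas exist in every dimension $d\geq2$. Consequently, the bounded sets with a Riesz basis of exponentials cannot be characterized by obstructions that persist on cylinders.

Our Riesz constants are large, and we have not tried to optimize them. The band has infinitely many components, and we do not treat the cylinder question for convex bodies. It also remains open whether, for a prescribed $d_0\geq3$, there is a kernel whose tensor powers have complete sampling formulas exactly in the dimensions $d\geq d_0$.

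\end{document}
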